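\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Gaussian Stochastic Linearization of $\nu$ Coupled Quantum Duffing
Oscillators Can Have $2^{\Theta(\nu^2)}$ Stable Steady States}
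\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\small The Hamiltonian-based Gaussian linearization of Vladimirov and Petersen
predicts a unique steady state for a hardening quantum Duffing oscillator. This
paper determines how far that conclusion extends to $\nu$ oscillators with an
even convex polynomial potential, coupled linearly to heat baths with a common
damping rate and nondegenerate noise. An admissible steady-state solution of the
self-consistent equations always exists, and it is unique if the baths are
independent and identical. In contrast, for $\nu\geqslant 4m+3$ and two bath
temperatures, however close, we construct weakly damped networks with strongly
convex quartic potentials and at least $2^{m^2}$ admissible solutions, all locally
exponentially stable. An even convex quartic potential admits at most $2^{\nu^2}$
such solutions, so the order of the exponent is optimal. If the temperature ratio
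is large enough, every two of the constructed solutions can be made to disagree by
any prescribed factor on the variance of some linear combination of the positions.
For potentials of degree at most $2k$, the largest possible number of stable
solutions is $k^{\Theta(\nu^2)}$ for $\nu,k\geqslant2$, and is
$k^{(1/2+o(1))\nu^2}$ as both $\nu$ and $k$ grow.}

\section{Introduction}

Stochastic linearization replaces a nonlinear randomly driven system by a linear
one, which is fitted to it in the mean square sense over a Gaussian distribution
\cite{C}. The Gaussian distribution is in turn generated by the linear system, so
the steady-state prediction of the method is defined by a fixed point problem.
Vladimirov and Petersen \cite{VP} developed a version of the method for open
quantum systems, in which the fitted object is the Hamiltonian. They call a
steady-state solution \emph{admissible} if the resulting linear system is
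asymptotically stable. They prove that a hardening quantum Duffing oscillator has
exactly one admissible solution, and leave existence and uniqueness in general as
an open problem.

Approximations of this type are known to have multiple solutions in some cases.
This has been studied for the classical linearization of single oscillators
\cite{FA,L}, and it is familiar from the mean-field theory of optical bistability
\cite{DW}. Taking $\nu$ uncoupled copies of a multistable system gives a number of
solutions that is exponential in $\nu$. Exact counts for related problems are also
exponential. The harmonic balance equations with one leading frequency for $\nu$
periodically forced, linearly coupled Duffing oscillators have at most $5^\nu$
isolated solutions \cite{BMMT}, and the number of isolated restricted
Hartree--Fock states of two electrons is at most exponential in the basis size
\cite{BGT}. We are not aware of a superexponential lower bound for stochastic
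linearization, either classical or quantum.

The present paper considers the direct multimode extension of the example in
\cite{VP}. There are $\nu$ oscillators in an even convex polynomial potential.
They have a common damping rate and nondegenerate noise, and there is no periodic
forcing. We show that existence holds throughout this class, and that uniqueness
holds for independent identical baths. Our main result, Theorem~\ref{th:main}, is
that with two bath temperatures and weak damping, a strongly convex potential of
the form
$$
    \text{(quadratic form)}+\sum_{j,l}f_{jl}q_j^2q_l^2,\qquad f_{jl}\geqslant0,
$$
can have $2^{\nu^2/16-O(\nu)}$ admissible solutions. Each of them is an
exponentially stable equilibrium of the time-dependent linearization equations,
so neither admissibility nor dynamic stability selects a prediction. The number of
such equilibria cannot exceed $2^{\nu^2}$. For large temperature ratios, the
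predictions can be made so different that at most one of them is within a given
factor of the actual covariance matrix, whatever that matrix is.

The construction stores one bit in each of about $\nu^2/16$ pairs of covariances
between hot and cold oscillators. The difficulty is that the entries of a
covariance matrix interact through matrix products. We tune the network so that
all the hot--cold covariances are simultaneously at an instability threshold,
where they follow a gradient flow. Its potential resembles a factorized low-rank
approximation problem. Such problems are known to have exponentially many local
minima in the worst case \cite{YZLS}, but we need a quadratic exponent and
weights compatible with convexity. We obtain these by adapting the scaling with
quadratic exponents by which Strassen \cite{S} extracted $\Omega(n^2)$ independent
scalar products from one product of $n\times n$ matrices.

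Section~\ref{sec:model} specifies the networks and their linearization.
Section~\ref{sec:upper} proves existence, uniqueness for identical baths, and the
upper bound. Sections~\ref{sec:weak} and \ref{sec:grad} carry out two reductions,
which are applied to Duffing oscillators in Section~\ref{sec:Duffing}.
Section~\ref{sec:high} treats higher degrees, and Section~\ref{sec:conc} concludes.
The appendices contain the perturbation arguments and the construction of the
local minima.

\section{Self-consistent linearization for networks of oscillators}\label{sec:model}

We write $\mS_\nu$ for the real symmetric matrices of order $\nu$, and $\odot$ for
the entrywise product. The gradient and Hessian of a function $V$ are $V'$ and
$V''$. A \emph{sink} of an ordinary differential equation (ODE) is an equilibrium
with a Hurwitz Jacobian. By the implicit function theorem, sinks persist under
small smooth perturbations. A local minimum is \emph{nondegenerate} if its Hessian
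is positive definite.

Let $q$ and $p$ be vectors of $\nu$ position and momentum operators, and let
$$
    x:=\begin{bmatrix}q\\ p\end{bmatrix},\qquad
    [x,x^\rT]=i\Theta,\qquad
    \Theta:=\bJ\otimes I_\nu,\qquad
    \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
The Hamiltonian is $H:=p^\rT p/2+V(q)$, where $V$ is a convex polynomial which is
even, that is, $V(-q)=V(q)$. As in \cite[Section 5]{VP}, the system is governed by
\begin{equation}\label{QSDE}
    \rd x_t=\big(i[H,x_t]-BJB^\rT\Theta^{-1}x_t/2\big)\rd t+B\,\rd W_t .
\end{equation}
Here $W_t$ is a quantum Wiener process with Ito matrix $\Omega=I+iJ/2\succ0$, where
$J=\bJ\otimes I$. We assume throughout that
\begin{equation}\label{bath}
    BJB^\rT=\phi\Theta,\qquad \phi>0,\qquad C:=BB^\rT\succ0 .
\end{equation}
For $\nu=1$, these are the assumptions of \cite[Section 6]{VP}. Independent
identical baths correspond to $C=C_0\otimes I_\nu$ with $C_0\in\mS_2$. Our examples
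use independent thermal baths, for which
\begin{equation}\label{thermal}
    C=\phi I_2\otimes D,\qquad D=\diag(d_1,\ldots,d_\nu),\qquad d_j\geqslant1 .
\end{equation}
Both (\ref{bath}) and (\ref{thermal}) are satisfied by
$$
    B=\begin{bmatrix}B_+&B_-&0&0\\0&0&B_+&-B_-\end{bmatrix},\qquad
    B_\pm:=\sqrt{\phi(D\pm I_\nu)/2}.
$$
For $V=|q|^2/2$, the number $d_j$ is the steady-state mean energy of the $j$th
oscillator. For brevity, we call it the temperature of the $j$th bath.

Consider a Gaussian state with mean $\mu$ and quantum covariance matrix
$S=(s_{jl})=\Sigma+i\Theta/2\succ0$, partitioned as
$$
    \mu=\begin{bmatrix}\kappa\\ \varpi\end{bmatrix},\qquad
    \Sigma=\begin{bmatrix}X&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{bmatrix}.
$$
Put $\xi:=x-\mu$. The method of \cite{VP} replaces $H$ by the quadratic operator
$\alpha_\diamond+\beta_\diamond^\rT\xi+\xi^\rT R_\diamond\xi/2$ with the least mean
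square deviation from $H$ in this state. The minimizer is unique
\cite[Theorem 2]{VP}. The mean and covariance then evolve by
\begin{equation}\label{ODE}
    \dot\mu=\Theta\beta_\diamond-\phi\mu/2,\qquad
    \dot\Sigma=A\Sigma+\Sigma A^\rT+C,\qquad
    A:=\Theta R_\diamond-\phi I_{2\nu}/2 .
\end{equation}
To compute the coefficients, define, for a polynomial $w$ and any $X\in\mS_\nu$,
$$
    \langle w\rangle_X:=(\re^{\Delta_X/2}w)(0),\qquad
    \Delta_X:=\sum_{j,l}X_{jl}\partial_j\partial_l .
$$
This is a polynomial in $X$. For $X\succcurlyeq0$, it is the mean of $w$ over the
centered Gaussian distribution with covariance $X$. The next lemma is an instance
of the known agreement between quantum and classical Gaussian approximations
(see \cite{H}, and \cite{V} for related moment identities). We include its short
proof.

\begin{lemma}\label{lem:coef}
The optimal coefficients are
$$
    \beta_\diamond=\begin{bmatrix}\langle V'(\kappa+\cdot)\rangle_X\\ \varpi\end{bmatrix},
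    \qquad
    R_\diamond=\begin{bmatrix}R&0\\0&I_\nu\end{bmatrix},
    \qquad
    R:=\langle V''(\kappa+\cdot)\rangle_X .
$$
\end{lemma}
\begin{proof}
With these coefficients and a suitable constant term, the residual is a polynomial
$e$ in $q-\kappa$ with $\bE e=0$, $\bE e'=0$ and $\bE e''=0$. Wick's theorem
\cite[Appendix B]{VP} gives
$$
    \bE(e\xi_j)=\sum_{a=1}^\nu s_{aj}\bE\partial_ae=0,\qquad
    \bE(e\xi_j\xi_l)=s_{jl}\bE e+\sum_{a,b=1}^\nu s_{aj}s_{bl}\bE\partial_a\partial_be=0 .
$$
Hence $\bE((e+Q)^2)=\bE(e^2)+\bE(Q^2)\geqslant\bE(e^2)$ for every self-adjoint
polynomial $Q$ of degree at most two in $\xi$.
\end{proof}

Thus the right-hand sides of (\ref{ODE}) are polynomials in $(\mu,\Sigma)$. An
\emph{admissible solution} is an equilibrium of (\ref{ODE}) at which $A$ is Hurwitz.
It satisfies $AS+SA^\rT+B\Omega B^\rT=0$, so $S\succ0$ and it describes a Gaussian
quantum state. A \emph{stable solution} is an admissible solution which is also a
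sink of (\ref{ODE}).

\section{Existence, uniqueness and an upper bound}\label{sec:upper}

In block form, the covariance equation in (\ref{ODE}) is
\begin{align}
    \dot X&=\Sigma_{12}+\Sigma_{21}-\phi X+C_{11},\label{b11}\\
    \dot\Sigma_{12}&=\Sigma_{22}-XR-\phi\Sigma_{12}+C_{12},\label{b12}\\
    \dot\Sigma_{22}&=-R\Sigma_{12}-\Sigma_{21}R-\phi\Sigma_{22}+C_{22}.\label{b22}
\end{align}
If $X\succcurlyeq0$, then $R\succcurlyeq0$ by convexity, and all eigenvalues of $A$
have real part $-\phi/2$. Every equilibrium with $X\succcurlyeq0$ is therefore
admissible.

\begin{theorem}\label{th:upper}
Suppose (\ref{bath}) holds and $V$ is an even convex polynomial of degree at most
$2k$, where $k\geqslant2$. Then:
\begin{enumerate}
\item[(a)] an admissible solution exists, and every admissible solution has $\mu=0$;
\item[(b)] the admissible solution is unique if $C=C_0\otimes I_\nu$, and in
particular if $\nu=1$;
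\item[(c)] there are at most $2^{\nu^2}(k-1)^{\nu(\nu+1)/2}$ stable solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The equation $\dot\mu=0$ says that $\varpi=\phi\kappa/2$ and that $\kappa$ is a
critical point of $\langle V(\kappa+\cdot)\rangle_X+\phi^2|\kappa|^2/8$. For
$X\succcurlyeq0$, this function is even and strictly convex, so $\dot\mu=0$ is
equivalent to $\mu=0$.

For fixed $R\succcurlyeq0$, let $X(R)$ be the position block of
$\int_0^\infty\re^{tA}C\re^{tA^\rT}\rd t$. The first block row of $\re^{tA}$ is
$\re^{-\phi t/2}\big[\cos(t\sqrt R),\ \int_0^t\cos(u\sqrt R)\rd u\big]$, whose
squared operator norm is at most $\re^{-\phi t}(1+t^2)$. Hence the continuous map
$X\mapsto X(\langle V''\rangle_X)$ sends the compact convex set
$\{0\preccurlyeq X\preccurlyeq\|C\|(\phi^{-1}+2\phi^{-3})I_\nu\}$ into itself.
Brouwer's theorem gives a fixed point, and thus an admissible solution.

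(b) Let $C_0=(c_{jl})$. In an orthonormal eigenbasis of $R$, the Lyapunov equation
splits into $\nu$ equations for single oscillators. Solving the scalar
steady-state versions of (\ref{b11})--(\ref{b22}) gives
$$
    X=\alpha I_\nu+T^2,\qquad T:=\sqrt{\beta(R+\phi^2I_\nu/4)^{-1}},
$$
where $\alpha:=c_{11}/(2\phi)$ and
$\beta:=(c_{22}+\phi c_{12}+\phi^2c_{11}/4)/(2\phi)$ are positive because
$C_0\succ0$. We now use a convexity argument from Gaussian variational inference
\cite{CB}. With $\eta_1,\eta_2$ independent standard normal vectors, the function
$$
    T\mapsto\bE V(\sqrt\alpha\,\eta_1+T\eta_2)+\phi^2\Tr(T^2)/8-\beta\ln\det T
$$
is strictly convex on $\{T\succ0\}$. By Gaussian integration by parts, its gradient
is the symmetric part of
$T(\langle V''\rangle_{\alpha I_\nu+T^2}+\phi^2I_\nu/4)-\beta T^{-1}$. This vanishes
at every admissible solution. Hence $T$ is unique, and it determines $X$, $R$ and
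$\Sigma$.

(c) A stable solution is a zero of the right-hand sides of
(\ref{b11})--(\ref{b22}), taken at $\mu=0$, with a nonsingular Jacobian. Indeed,
the symmetry $\mu\mapsto-\mu$ makes the Jacobian of (\ref{ODE}) block diagonal at
$\mu=0$. Introduce $R\in\mS_\nu$ as an additional unknown. Eliminate $X$ using
(\ref{b11}) and $\Sigma_{22}$ using (\ref{b22}). These steps preserve
nonsingularity. For the unknowns $(\Sigma_{12},R)$, there remain the $\nu^2$
equations from (\ref{b12}), of degree at most two, and the $\nu(\nu+1)/2$ equations
$R=\langle V''\rangle_X$, of degree at most $k-1$. By B\'ezout's theorem, the number
of nonsingular zeros of a square polynomial system is at most the product of the
degrees.
\end{proof}

\section{Reduced equation in the weak damping limit}\label{sec:weak}

For an even polynomial $w$, put
\begin{equation}\label{h}
    h_w(X):=\tfrac12\langle w''\rangle_X=\partial_X\langle w\rangle_X .
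\end{equation}
Given $D$ from (\ref{thermal}) and $\delta>0$, we use the even potential
\begin{equation}\label{V}
    V(q):=|q|^2/2+\phi\,\widetilde w(q),\qquad
    \widetilde w:=\delta\,\re^{-\Delta_D/2}\big(w(\cdot/\sqrt\delta)\big).
\end{equation}
The leading homogeneous part of $\widetilde w$ is a positive multiple of that of
$w$. Also, $\langle\widetilde w\rangle_X=\delta\langle w\rangle_{(X-D)/\delta}$, so
that
\begin{equation}\label{shift}
    h_{\widetilde w}(X)=h_w((X-D)/\delta).
\end{equation}
For small $\phi$, the oscillators rotate fast compared with the damping. Averaging
over the rotation leads to the following ODE for a complex Hermitian matrix
$\varrho$ of order $\nu$:
\begin{equation}\label{red}
    \dot\varrho=-\varrho-i\big[h_w(\Re\varrho),\ \varrho+D/\delta\big].
\end{equation}
From now on, the dot denotes the derivative with respect to the slow time $\phi t$.
Real and imaginary parts are taken entrywise.

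\begin{lemma}\label{lem:weak}
Suppose the leading homogeneous part of the even polynomial $w$ is a convex quartic
form or a positive multiple of $|q|^{2k}$. Let $\varrho_1,\ldots,\varrho_N$ be
distinct sinks of (\ref{red}). Then, for all sufficiently small $\phi>0$, the
potential (\ref{V}) is strongly convex, and (\ref{ODE}) with the baths
(\ref{thermal}) has $N$ distinct stable solutions. Their position blocks satisfy
$X_j\to D+\delta\Re\varrho_j$ as $\phi\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:weak}. Its main point is that the covariances
discarded by the averaging are always stable, whatever $w$ is.

\section{Reduction to a gradient system for two temperatures}\label{sec:grad}

For a real symmetric matrix $F=(f_{jl})$, define a quartic form $w_F$ and a
self-adjoint operator $T_F$ on symmetric matrices by
\begin{equation}\label{TF}
    w_F(q):=\frac14\sum_{j,l}f_{jl}q_j^2q_l^2,\qquad
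    T_F(X):=F\odot X+\frac12\diag_j\Big(\sum_lf_{jl}X_{ll}\Big).
\end{equation}
Then $w_F''(q)=2T_F(qq^\rT)$, and hence $h_{w_F}=T_F$. We call $F$ \emph{hardening}
if $F\succ0$ and all its entries are nonnegative. In this case $w_F$ is convex,
since $F\odot qq^\rT=\diag(q)F\diag(q)\succcurlyeq0$.

Suppose there are $r\geqslant1$ hot and $s=\nu-r\geqslant1$ cold oscillators:
\begin{equation}\label{two}
    D=\diag(d_+I_r,\ d_-I_s),\qquad d_+>d_-\geqslant1,\qquad\delta:=d_+-d_- .
\end{equation}
In the commutator in (\ref{red}), the matrix $D/\delta$ can be replaced by
$\diag(I_r,0)$. The reduced equation is therefore \emph{independent of $d_+$ and
$d_-$}.

Given $G=(g_{bc})\in\mS_s$, $\Gamma\in\mS_s$ and
$\Lambda=(\lambda_{ab})\in\mR^{r\times s}$, consider the function of
$Z\in\mR^{r\times s}$
\begin{equation}\label{Phi}
    \Phi(Z):=\frac14\sum_{b,c}g_{bc}\Big(E_{bc}^2+\frac12E_{bb}E_{cc}\Big)
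    +\frac12\sum_{a,b}\lambda_{ab}Z_{ab}^2,\qquad E:=Z^\rT Z-\Gamma .
\end{equation}
Its first term equals $\Tr(E\,T_G(E))/4$, so
\begin{equation}\label{grad}
    \Phi'(Z)=Z\,T_G(Z^\rT Z-\Gamma)+\Lambda\odot Z .
\end{equation}
For $\eps>0$, we associate with $\Phi$ the polynomial $w(q):=q^\rT h_0q+w_{F_\eps}(q)$,
where
\begin{equation}\label{design}
    h_0:=\begin{bmatrix}\frac12I_r&0\\0&-\frac\eps3T_G(\Gamma)\end{bmatrix},\qquad
    F_\eps:=\begin{bmatrix}I_r&\frac52\mathbf 1-\eps\Lambda\\[2pt]
    (\frac52\mathbf 1-\eps\Lambda)^\rT&\frac1{30\eps}G\end{bmatrix},
\end{equation}
and $\mathbf 1$ is the $r\times s$ matrix of ones. The constants $1/2$ and $5/2$ put
every hot--cold pair at the threshold of instability.

\begin{lemma}\label{lem:grad}
Suppose $G$ is hardening and $Z_*$ is a nondegenerate local minimum of $\Phi$. Then,
for all sufficiently small $\eps>0$, the matrix $F_\eps$ is hardening, and the ODE
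(\ref{red}), with (\ref{two}) and (\ref{design}), has a sink whose blocks satisfy
\begin{equation}\label{asym}
    \Re\varrho_{12}=\eps(Z_*+o(1)),\qquad
    \varrho_{22}=10\eps^2(Z_*^\rT Z_*+o(1)),\qquad\eps\to0 .
\end{equation}
\end{lemma}
\begin{proof}
For small $\eps$, the entries of $F_\eps$ are nonnegative, and the Schur complement
$G/(30\eps)-O(1)$ of its first block is positive definite. Hence $F_\eps$ is
hardening. Make the linear change of variables
$$
    \varrho=\begin{bmatrix}\eps^2U_1&\eps\zeta\\ \eps\zeta^*&10\eps^2U_2\end{bmatrix},
    \qquad\zeta=Z+iY,
$$
with $Z,Y$ real and $U_1,U_2$ Hermitian. Below, $O(\eps^j)$ stands for $\eps^j$ times
a polynomial in $\eps$ and these variables. The blocks of
$h:=h_w(\Re\varrho)=h_0+T_{F_\eps}(\Re\varrho)$ are
$$
    h_{11}=\tfrac12I_r+O(\eps^2),\qquad
    h_{12}=\tfrac52\eps Z-\eps^2\Lambda\odot Z,\qquad
    h_{22}=\eps Q+O(\eps^2),
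$$
where $Q:=T_G(\Re U_2-\Gamma)/3$. The blocks of (\ref{red}) are
\begin{align*}
    \dot\varrho_{12}&=-\varrho_{12}-i\big(h_{11}\varrho_{12}-\varrho_{12}h_{22}
        +h_{12}\varrho_{22}-\varrho_{11}h_{12}-h_{12}\big),\\
    \dot\varrho_{11}&=-\varrho_{11}-i\big([h_{11},\varrho_{11}]
        +h_{12}\varrho_{21}-\varrho_{12}h_{21}\big),\\
    \dot\varrho_{22}&=-\varrho_{22}-i\big([h_{22},\varrho_{22}]
        +h_{21}\varrho_{12}-\varrho_{21}h_{12}\big).
\end{align*}
Substitution yields
\begin{align*}
    \dot Z&=-Z+\tfrac12Y-\eps YQ+O(\eps^2),\\
    \dot Y&=2Z-Y+\eps(ZQ-\Lambda\odot Z)+O(\eps^2),\\
    \dot U_1&=-U_1-\tfrac52(ZY^\rT+YZ^\rT)+O(\eps),\\
    \dot U_2&=-U_2+\tfrac14(Z^\rT Y+Y^\rT Z)+O(\eps).
\end{align*}
The variable $u:=(2Z+Y)/4$ is slow:
$$
    \dot u=\frac\eps4\big((Z-2Y)Q-\Lambda\odot Z\big)+O(\eps^2).
$$
Take $v:=(Y-2Z,U_1,U_2)$ as the fast variable. At $\eps=0$, we have
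$\dot Y-2\dot Z=-2(Y-2Z)$. For fixed $u$, the fast system thus has the single
equilibrium given by
$$
    Z=u,\qquad Y=2u,\qquad U_1=-10uu^\rT,\qquad U_2=u^\rT u .
$$
Its Jacobian is block triangular with eigenvalues $-2$ and $-1$. At this
equilibrium, the coefficient of $\eps$ in $\dot u$ is
$-(3uQ+\Lambda\odot u)/4=-\Phi'(u)/4$, by (\ref{grad}). The point $Z_*$ is a sink of
this vector field. Lemma~\ref{lem:slow} in Appendix~\ref{app:slow} now gives a sink
of the full system which satisfies (\ref{asym}).
\end{proof}

\section{Application to coupled quantum Duffing oscillators}\label{sec:Duffing}

As a first example, take $r=1$, $G=\Gamma=I_{\nu-1}$ and $\Lambda=0$. Then
$\Phi(Z)=\frac38\sum_b(Z_{1b}^2-1)^2$. Lemmas~\ref{lem:grad} and \ref{lem:weak} give a
strongly convex quartic potential with $2^{\nu-1}$ stable solutions. In particular,
uniqueness already fails for two oscillators. A quadratic exponent comes from the
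next lemma, which is proved in Appendix~\ref{app:minima}.

\begin{lemma}\label{lem:minima}
Let $m\geqslant1$, $r=m+2$ and $s\geqslant3m+1$. There are matrices $G$, $\Gamma$,
$\Lambda$, with $G$ hardening, for which $\Phi$ has $2^{m^2}$ nondegenerate local
minima $Z_\sigma$, indexed by $\sigma\in\{-1,1\}^{m\times m}$. The matrices
$Z_\sigma$ have rank $r$ and pairwise different kernels.
\end{lemma}

\begin{theorem}\label{th:main}
Let $m\geqslant1$ and $\nu\geqslant4m+3$. Suppose the baths are given by
(\ref{thermal}), with $m+2$ of them at temperature $d_+$ and the others at $d_-$,
where $d_+>d_-\geqslant1$.
\begin{enumerate}
\item[(a)] There are $K\in\mS_\nu$ and a hardening matrix $F$ such that, for all
sufficiently small $\phi>0$, the potential
\begin{equation}\label{Duff}
    V(q)=\frac12q^\rT(I_\nu+\phi K)q+\frac\phi4\sum_{j,l=1}^\nu f_{jl}q_j^2q_l^2
\end{equation}
is strongly convex and (\ref{ODE}) has $2^{m^2}$ distinct stable solutions
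$(0,\Sigma_\sigma)$.
\item[(b)] For every $L>1$, there is a number $\tau=\tau(m,\nu,L)$ with the following
property. If $d_+/d_->\tau$, then the choices in (a) can be made so that, for every
ordered pair $\sigma\ne\sigma'$, the position blocks satisfy
$v^\rT X_{\sigma'}v>L\,v^\rT X_\sigma v$ for some $v\in\mR^\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:minima} with $s=\nu-m-2$. For small $\eps$,
Lemma~\ref{lem:grad} gives $2^{m^2}$ sinks $\varrho_\sigma$ of (\ref{red}), which are
distinct by (\ref{asym}). Fix such an $\eps$ and apply Lemma~\ref{lem:weak}. Up to an
additive constant, the potential (\ref{V}) has the form (\ref{Duff}) with
$F=F_\eps/\delta$.

(b) The kernels of $Z_\sigma$ and $Z_{\sigma'}$ are different and have equal
dimensions. Hence there is a unit vector $y\in\mR^s$ with $Z_\sigma y=0$ and
$Z_{\sigma'}y\ne0$. For $v:=(0,y)\in\mR^r\times\mR^s$, it follows from (\ref{asym})
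that
$$
    \lim_{\eps\to0}\eps^{-2}v^\rT(\varrho_{\sigma'}-L\varrho_\sigma)v
    =10|Z_{\sigma'}y|^2>0 .
$$
There are finitely many pairs, so we can fix $\eps$ and $c>0$ such that
$v^\rT(\varrho_{\sigma'}-L\varrho_\sigma)v\geqslant c$ for all of them. Neither $\eps$
nor $c$ depends on the temperatures, because the reduced equation does not. By
Lemma~\ref{lem:weak},
$$
    \lim_{\phi\to0}v^\rT(X_{\sigma'}-LX_\sigma)v\geqslant(d_+-d_-)c-(L-1)d_- .
$$
This is positive when $d_+/d_->\tau:=1+(L-1)/c$.
\end{proof}

By Theorem~\ref{th:upper}, the number of stable solutions for (\ref{Duff}) is at
most $2^{\nu^2}$, and the condition $d_+\ne d_-$ cannot be dropped. Part (b) also
bounds the error of the method from below without any knowledge of the exact
dynamics.

\begin{corollary}\label{cor:error}
In the setting of Theorem~\ref{th:main}(b), let $\Sigma_*$ be the real covariance
matrix of any quantum state with finite second moments, for example an invariant
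state of (\ref{QSDE}). Then at most one of the $2^{m^2}$ stable solutions satisfies
$L^{-1/2}\Sigma_*\preccurlyeq\Sigma_\sigma\preccurlyeq L^{1/2}\Sigma_*$.
\end{corollary}
\begin{proof}
Two such solutions would satisfy $\Sigma_{\sigma'}\preccurlyeq L\Sigma_\sigma$,
contrary to Theorem~\ref{th:main}(b).
\end{proof}

\section{Potentials of higher degree}\label{sec:high}

Let $N(\nu,k)$ be the largest number of stable solutions over all even convex
polynomials $V$ of degree at most $2k$ and all couplings satisfying (\ref{bath}).
When the degree is high, the potential itself can make each off-diagonal position
covariance multistable, and the construction is simpler than for quartics.

\begin{theorem}\label{th:high}
For all $\nu\geqslant2$ and $k\geqslant2$,
$$
    \max\Big(2^{\nu-1},\ 2^{\lfloor(\nu-3)/4\rfloor^2},\
    \Big\lfloor\frac{k-1}2\Big\rfloor^{\nu(\nu-1)/2}\Big)
    \leqslant N(\nu,k)\leqslant2^{\nu^2}(k-1)^{\nu(\nu+1)/2}.
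$$
Consequently, $\ln N(\nu,k)/(\nu^2\ln k)$ lies between two positive absolute
constants, and tends to $1/2$ as $\min(\nu,k)\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}(c). The first two lower bounds were proved
in Section~\ref{sec:Duffing}; for $\nu<7$, the first implies the second. For the
third, we may assume $k\geqslant3$. Put $\ell:=\lfloor(k-1)/2\rfloor$ and
$\psi(z):=\prod_{j=1}^{2\ell-1}(z-j)$. This polynomial has degree at most $k-2$ and
has $\ell$ roots at which $\psi'>0$.

Let the entries of $D$ be distinct and let $\delta=1$. Take
$$
    w(q):=q^\rT Dq+\eps^2u(q/\sqrt\eps),\qquad
    u(q):=\sum_{j<l}\sum_{n=1}^{k-1}u_{jln}(q_jq_l)^n .
$$
Then $h_w(X)=D+\eps h_u(X/\eps)$, and the substitution $\varrho=\eps\zeta$ turns
(\ref{red}) into
\begin{equation}\label{zeta}
    \dot\zeta=-\zeta-i[D,\ \zeta-h_u(\Re\zeta)]-i\eps[h_u(\Re\zeta),\zeta].
\end{equation}
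If $X$ has zero diagonal, then $\langle(q_jq_l)^n\rangle_X=n!X_{jl}^n$, and hence
$h_u(X)_{jl}=\frac12\sum_nn\,n!\,u_{jln}X_{jl}^{n-1}$ for $j<l$. We can therefore
choose the coefficients so that, for all such $X$,
$$
    h_u(X)_{jl}=X_{jl}+\frac{X_{jl}-\psi(X_{jl})}{(d_j-d_l)^2},\qquad j<l .
$$
At $\eps=0$, the diagonal entries in (\ref{zeta}) satisfy $\dot\zeta_{jj}=-\zeta_{jj}$.
On the invariant subspace where they vanish, the entries $\zeta_{jl}=z+iy$ with
$j<l$ evolve independently of one another:
$$
    \dot z=-z+(d_j-d_l)y,\qquad\dot y=-y+\frac{z-\psi(z)}{d_j-d_l}.
$$
This is equivalent to $\ddot z+2\dot z+\psi(z)=0$, which has $\ell$ sinks. The full
Jacobian is block triangular, so (\ref{zeta}) has $\ell^{\nu(\nu-1)/2}$ sinks at
$\eps=0$, and hence for some $\eps>0$. The corresponding sinks of (\ref{red}) persist
when a sufficiently small positive multiple of $|q|^{2k}$ is added to $w$. Since
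$\deg w\leqslant2k-2$, Lemma~\ref{lem:weak} applies and gives the third bound.

For the last assertion, use the first two lower bounds when $k\leqslant4$. When
$k\geqslant5$, use the third, together with $\ell\geqslant k^{1/3}$ and
$\ln\ell/\ln k\to1$ as $k\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For networks with an even convex polynomial potential, a common damping rate and
nondegenerate noise, the self-consistent Gaussian linearization always has an
admissible solution. The uniqueness established in \cite{VP} for one Duffing
oscillator extends to independent identical baths. With two different temperatures
it can fail for two oscillators, and the worst-case number of stable solutions for
$\nu$ quartic oscillators is $2^{\Theta(\nu^2)}$. By Lemma~\ref{lem:coef}, the
equations (\ref{ODE}) also describe the Gaussian linearization of the classical
diffusion with the same Hamiltonian, damping and noise matrix, so the counts apply
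to that method too.

These are worst-case results. The solutions persist under small changes of the
coefficients, but the coefficients in our examples range over many orders of
magnitude, and we have not estimated the basins of attraction. The anharmonicity
is small relative to the stiffness, though not relative to the damping. The constant
in the quartic exponent, which lies between $1/16$ and $1$, remains undetermined.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Under either assumption on the leading part, the eigenvalues of $\widetilde w''$ are
bounded below on $\mR^\nu$. Hence $V$ is strongly convex for small $\phi$.

\paragraph{Equilibria.}
Set $\mu=0$ and $h:=h_{\widetilde w}(X)$, so that $R=I_\nu+2\phi h$. Parameterize
$\Sigma$ linearly by the Hermitian matrix $P$ and the complex symmetric matrix $M$
given by
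$$
    P:=\tfrac12\big(X+\Sigma_{22}+i(\Sigma_{21}-\Sigma_{12})\big),\qquad
    M:=\tfrac12\big(X-\Sigma_{22}+i(\Sigma_{21}+\Sigma_{12})\big).
$$
Then $X=\Re(P+M)$. In the slow time, (\ref{b11})--(\ref{b22}) become
\begin{align}
    \dot P&=D-P-ih(P+\overline M)+i(P+M)h,\label{P}\\
    \dot M&=-(2i/\phi+1)M-ih(M+\overline P)-i(M+P)h.\label{M}
\end{align}
By (\ref{shift}), equation (\ref{P}) with $M=0$ is (\ref{red}) for $P=D+\delta\varrho$.
Fix one of the given sinks and put $P_*:=D+\delta\varrho_j$ and
$h_*:=h_{\widetilde w}(\Re P_*)$. Then
\begin{equation}\label{Pstar}
    -i[h_*,P_*]=P_*-D,\qquad\text{and hence}\qquad
    P_*=\int_0^\infty\re^{-t}\re^{-ith_*}D\,\re^{ith_*}\rd t\succ0 .
\end{equation}
Multiply the right-hand side of (\ref{M}) by $\phi$. At $\phi=0$ it becomes $-2iM$,
so the equilibrium equations have the nonsingular solution $(P_*,0)$. The implicit
function theorem gives an equilibrium $(P_*,0)+O(\phi)$. Different sinks give
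different limits. Since $X\to\Re P_*\succ0$, the equilibrium is admissible for small
$\phi$.

\paragraph{Averaging the Jacobian.}
The Jacobian of (\ref{ODE}) is block diagonal at $\mu=0$, and its $\mu$-block is the
Hurwitz matrix $A$. It remains to consider the Jacobian of (\ref{P}), (\ref{M}). This
real-linear operator has the form
$$
    \cR/\phi+\cJ+O(\phi),\qquad\cR(P,M):=(0,-2iM),
$$
where $\cJ$ does not depend on $\phi$. The operator $\cR$ is skew-adjoint for the real
Frobenius inner product, and so is the map $[\cR,\cdot]$. Let $\cJ_0$ be the average
of $\re^{-t\cR}\cJ\re^{t\cR}$ over a period. It is the orthogonal projection of $\cJ$
onto the kernel of $[\cR,\cdot]$. Thus $\cJ_0$ commutes with $\cR$, and
$\cJ_0-\cJ=[\cR,\cT]$ for some $\cT$. With $\cI$ the identity operator,
\begin{equation}\label{sim}
    (\cI+\phi\cT)^{-1}\big(\cR/\phi+\cJ+O(\phi)\big)(\cI+\phi\cT)
    =\cR/\phi+\cJ_0+O(\phi).
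\end{equation}
We have $\|\re^{t(\cR/\phi+\cJ_0)}\|=\|\re^{t\cJ_0}\|$ for every $\phi$. If $\cJ_0$ is
Hurwitz, Gronwall's inequality therefore shows that (\ref{sim}) is Hurwitz for small
$\phi$.

\paragraph{Stability of the averaged Jacobian.}
Averaging removes the off-diagonal blocks of $\cJ$ and the antilinear part of its
$M$-block. The $P$-block is the Jacobian of (\ref{red}), which is Hurwitz by
assumption. To describe the $M$-block, let $\cH$ be the derivative of
$h_{\widetilde w}$ at $\Re P_*$, extended complex-linearly to complex symmetric
matrices. By (\ref{h}), $\cH$ is self-adjoint for the inner product $\Tr(M_1^*M_2)$.
On the same space, define $\cA_Q(M):=QM+MQ^\rT$. This operator is self-adjoint if $Q$
is Hermitian, and positive definite if $Q\succ0$. Moreover,
$[\cA_{Q_1},\cA_{Q_2}]=\cA_{[Q_1,Q_2]}$. Since $\Re M=(M+\overline M)/2$, the $M$-block
of $\cJ_0$ is
$$
    \cL=-\cI-i\cA_{h_*}-\tfrac i2\cA_{P_*}\cH .
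$$
In the following Lyapunov expression, the two terms containing $\cH$ cancel, and
(\ref{Pstar}) gives
$$
    \cL\cA_{P_*}+\cA_{P_*}\cL^\dagger
    =-2\cA_{P_*}-i[\cA_{h_*},\cA_{P_*}]
    =-\cA_{P_*+D}\prec0 .
$$
As $\cA_{P_*}\succ0$, the operator $\cL$ is Hurwitz. Hence so is $\cJ_0$. \qed

\section{Sinks of systems with two time scales}\label{app:slow}

The following fact is standard in singular perturbation theory; see, for example,
\cite{KKO}.

\begin{lemma}\label{lem:slow}
Consider $\dot u=\eps f(u,v,\eps)$, $\dot v=g(u,v,\eps)$ with smooth $f$ and $g$. Let
$v_0$ be a smooth map with $g(u,v_0(u),0)=0$. Suppose $u_*$ is a sink of the vector
field $f(u,v_0(u),0)$ and the partial Jacobian $g_v$ is Hurwitz at $(u_*,v_0(u_*),0)$.
Then, for small $\eps>0$, the system has a sink which tends to $(u_*,v_0(u_*))$ as
$\eps\to0$.
\end{lemma}
\begin{proof}
At $(u_*,v_0(u_*),0)$, the Schur complement $\Xi:=f_u-f_vg_v^{-1}g_u$ is the Jacobian
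of $f(u,v_0(u),0)$, so it is Hurwitz. The implicit function theorem therefore applies
to $f=g=0$ and gives an equilibrium. Its Jacobian
$\left[\begin{smallmatrix}\eps f_u&\eps f_v\\ g_u&g_v\end{smallmatrix}\right]$ has
$\dim v$ eigenvalues tending to those of the limiting matrix $g_v$. For bounded
$\lambda$ and small $\eps$, its characteristic polynomial at $\eps\lambda$ equals
$$
    \eps^{\dim u}\det(\eps\lambda I-g_v)\,
    \det\big(\lambda I-f_u-f_v(\eps\lambda I-g_v)^{-1}g_u\big).
$$
The last factor converges to $\det(\lambda I-\Xi)$ locally uniformly in $\lambda$. By
Rouch\'e's theorem, the other $\dim u$ eigenvalues are $\eps(\lambda_j+o(1))$, where
the $\lambda_j$ are the eigenvalues of $\Xi$.
\end{proof}

\section{Proof of Lemma~\ref{lem:minima}}\label{app:minima}

\paragraph{The coefficients.}
Index the rows of $Z$ by $a=0,\ldots,m+1$ and its columns by $b=1-m,\ldots,s-m$. Note
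that $s-m\geqslant2m+1$. Let $\alpha(b)$ be the row index nearest to $b$. For
$\theta>0$, introduce the variables $z_{ab}$ by $Z_{ab}=\theta^{2(a-b)^2}z_{ab}$. Since
$2(a-b)^2+2(a-c)^2=(b-c)^2+(2a-b-c)^2$,
\begin{equation}\label{ZZ}
    (Z^\rT Z)_{bc}=\theta^{(b-c)^2}\sum_a\theta^{(2a-b-c)^2}z_{ab}z_{ac}.
\end{equation}
If $(b+c)/2$ is a row index, it contributes the only term of the sum which survives
as $\theta\to0$. This is the device borrowed from \cite{S}. Define
$$
    \lambda_{ab}:=\theta^{-4(a-b)^2},\qquad
    \Gamma_{bb}:=\theta^{4(\alpha(b)-b)^2},\qquad g_{bb}:=\gamma,
$$
where $\gamma>0$ will be chosen after $\theta$. If $\{b,c\}=\{a-j,a+j\}$ for some
$1\leqslant a,j\leqslant m$, put
$$
    g_{bc}:=\theta^{-2(b-c)^2},\qquad\Gamma_{bc}:=2\theta^{(b-c)^2}.
$$
Different $(a,j)$ give different pairs $\{b,c\}$. All other off-diagonal entries of
$G$ and $\Gamma$ are zero. The matrix $G$ is hardening for all large $\gamma$. We have
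\begin{equation}\label{pen}
    \Phi=\Phi_0+\frac{3\gamma}8\sum_bE_{bb}^2,
\end{equation}
where $\Phi_0$ does not depend on $\gamma$.

\paragraph{Constrained minima.}
We first restrict $\Phi_0$ to the set where $E_{bb}=0$ for all $b$. Call $z_{ab}$
\emph{free} if $a\ne\alpha(b)$. A branch of this set is given by
\begin{equation}\label{anchor}
    z_{\alpha(b),b}=\Big(1-\sum_{a\ne\alpha(b)}
    \theta^{4(a-b)^2-4(\alpha(b)-b)^2}z_{ab}^2\Big)^{1/2}.
\end{equation}
The exponents of $\theta$ here are positive integers. By (\ref{ZZ}), the restriction
of $\Phi_0$ is therefore jointly smooth in the free variables and $\theta$, for bounded
free variables and $\theta$ near zero. At $\theta=0$, it equals
\begin{equation}\label{limit}
    \frac s2+\frac12\sum_{a,j=1}^m(z_{a,a-j}z_{a,a+j}-2)^2
    +\frac12\sum_{a\ne\alpha(b)}z_{ab}^2 .
\end{equation}
The $2m^2$ variables $z_{a,a\pm j}$ in the first sum are free and pairwise different.
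The function $((y_1y_2-2)^2+y_1^2+y_2^2)/2$ has critical points at $\pm(1,1)$, with
Hessian $2I_2$. Hence, for every $\sigma\in\{-1,1\}^{m\times m}$, the function
(\ref{limit}) has a nondegenerate local minimum at which
$$
    z_{a,a-j}=z_{a,a+j}=\sigma_{aj},\qquad1\leqslant a,j\leqslant m,
$$
and the other free variables vanish. By the implicit function theorem, these minima
persist, with displacement $O(\theta)$, for small $\theta>0$. The variables
(\ref{anchor}) are then $1+O(\theta)$.

\paragraph{The kernels.}
Consider the maximal minor of $Z$ on the columns $b_0<\cdots<b_{m+1}$. By the
rearrangement inequality, the identity is the only permutation $\pi$ which minimizes
$\sum_a(a-b_{\pi(a)})^2$. The minor is thus a power of $\theta$ times
$\prod_az_{a,b_a}+O(\theta)$.

At the minimum labelled by $\sigma$, and for small $\theta$, the minor with $b_a=a$ is
therefore positive, so the rank is $r$. Next, for $1\leqslant t,j\leqslant m$, take
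$b_a=a$ for $a<t$ and $b_a=a+j$ for $a\geqslant t$. These columns exist because
$m+1+j\leqslant2m+1$. Since $\alpha(m+1+j)=m+1$, this minor has the sign
$\prod_{a=t}^m\sigma_{aj}$. These signs determine $\sigma$. On the other hand, two
matrices of full row rank with the same kernel differ by an invertible left factor,
so their maximal minors have the same ratios. The kernels are therefore pairwise
different. Fix $\theta$ small enough for all of the above.

\paragraph{Removing the constraints.}
Near each constrained minimum, $z_{\alpha(b),b}\ne0$ for all $b$. Hence the vector $y$
of free variables and the vector $e:=(E_{bb})_b$ form local coordinates on
$\mR^{r\times s}$. By (\ref{pen}), the critical points of $\Phi$ are the solutions of
$$
    \partial_y\Phi_0=0,\qquad e+\frac4{3\gamma}\partial_e\Phi_0=0 .
$$
At $1/\gamma=0$, the constrained minimum is a nonsingular solution, since
$\partial_y^2\Phi_0\succ0$ there. For large $\gamma$, there is thus a critical point
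$Z_\sigma$ which tends to it as $\gamma\to\infty$. In the Hessian of $\Phi$ at
$Z_\sigma$, the $y$-block is positive definite and its Schur complement is
$3\gamma I_s/4+O(1)$. Hence $Z_\sigma$ is a nondegenerate local minimum for large
$\gamma$. The minors considered above keep their signs, so the matrices $Z_\sigma$ have
rank $r$ and pairwise different kernels. \qed

\end{document}
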